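# Adaptive Inference for Moving Targets: Arbitrary Loss Reweighting and the Exact Price of a Data-Dependent Estimand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adaptive experiment, the estimand often depends on the data. A misspecified model fitted to a bandit log estimates a projection determined by the policies that were played, and the value of the last learned policy is also random. Leiner et al. (2026) treat functionals of nonparametric M-estimands at a fixed evaluation law and leave arbitrary time-varying loss reweighting open. We solve this problem with a telescoped one-step estimator. Under bounded importance weights it is root-$T$ consistent and yields valid confidence intervals, with no convergence or entropy condition on the policies or weights. We then determine how fast any target may move. Suppose it moves by at most $\delta(u)$ during the last fraction $u$ of the experiment. In a canonical policy evaluation problem whose dimension grows, however slowly, the minimax mean squared error satisfies
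$$T\cdot\mathrm{MSE}\;\longrightarrow\;1+\int_0^1\frac{\delta(u)^2}{u^2}\,du .$$
Root-$T$ estimation is therefore possible exactly when this integral is finite, which is also the condition under which our general construction works. For every horizon, dimension and speed of motion, we find the minimax risk up to universal constants.

## 1 Introduction

Bandit algorithms now collect much of the data in recommendation, pricing and mobile health. Their actions depend on earlier outcomes, so classical limit theory may fail. Lai and Wei (1982) showed that least squares remains asymptotically normal when the design stabilizes. Later work dispenses with stability by reweighting observations (Hadad et al., 2021; Bibaut et al., 2021; Zhang et al., 2021). Leiner et al. (2026) extend this approach to smooth functionals of nonparametric M-estimands.

These results concern a target that is fixed in advance. Under misspecification, this restricts the weights one may use. Inverse propensity weights cancel the logging policy and give a fixed population risk. Square-root weights, clipped weights and equal weights do not. The minimizer of the resulting risk depends on all the policies played and need not converge. Leiner et al. (2026, Section 5 and Appendix A.2) note this and pose the extension to arbitrary time-varying weights as an open problem.

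The difficulty is that the target, and hence its influence function, is settled only in the last round. Evaluating that influence function on earlier observations can be inconsistent even when all nuisances are known (Example 1). Holding out a final block misses the movement of the target during that block, and gives the rate $T^{-1/3}$. The same obstacle arises for the value of the last learned policy. Existing limit theorems for that value assume that the policy converges (Chambaz et al., 2017; Jia et al., 2024).

**Table 1.** Minimax mean squared error for a target that moves by at most $\delta(u)$ in the last $uT$ rounds, within a class of dimension $d\le T$, as $d\to\infty$ (Theorem 4).

| Motion $\delta(u)$ | Minimax risk |
|---|---|
| $0$ (fixed target) | $\sim 1/T$ |
| $u$ (steps of size $1/T$) | $\sim 2/T$ |
| $u^\rho$, $\rho>1/2$ | $\sim \frac{2\rho}{2\rho-1}\cdot\frac1T$ |
| $u^{1/2}$ | $\asymp(\log d)/T$ |
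| $u^\rho$, $0<\rho<1/2$ | $\asymp d^{1-2\rho}/T$ |
| $1$ | $\asymp d/T$ |

**Summary of Contributions.**

1. We give a **general method for moving targets**. It applies the telescoping weights of Jia et al. (2024) to a path of estimated influence functions. An exact identity (Theorem 1) controls the variance. This leads to confidence intervals under black-box nuisance rates, without a burn-in period (Theorem 2).
2. We obtain **inference under arbitrary time-varying loss reweighting** (Theorem 3). Neither the policies, the weights nor the target need converge.
3. We find the **exact price of a moving target** (Theorem 4). The integral condition in Theorem 2 cannot be weakened, and telescoping attains the minimax constant without knowing $\delta$. A single finite-sample formula covers the whole range between low complexity and slow motion.

**Paper Organization.** Section 2 defines moving targets. Section 3 presents the estimator and the bounds. Section 4 gives examples and Section 5 concludes. The appendices discuss prior work and contain the proofs.

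**Notation.** We write $Pf=\int f\,dP$. For functions, $\|\cdot\|$ is the norm of $L_2(P_e)$, with $P_e$ defined below. A sequence is *predictable* if its $t$-th term is $\mathcal F_{t-1}$-measurable. Paths of functions $f_1,\dots,f_T$ are extended by $f_t=0$ for $t\le0$. The symbol $\lesssim$ hides constants that depend only on those in the assumptions.

## 2 Problem Setup

In round $t$ we observe a context, an action and an outcome, $Z_t=(C_t,A_t,Y_t)$, and we write $X_t=(C_t,A_t)$. The $\sigma$-field $\mathcal F_{t-1}$ contains the earlier rounds and the randomness the algorithm has used to choose its policies. The algorithm may depend on $T$. Fix a reference policy with positive density $\pi_e$, and let $P_e$ be the law of one round played with it.

**Assumption 1 (Sampling).** Given $\mathcal F_{t-1}$, we have $C_t\sim P_C$, $A_t\sim\pi_t(\cdot\mid C_t)$ and $Y_t\sim P_Y(\cdot\mid X_t)$. The policy $\pi_t$ is predictable and logged, and $\pi_e\le K_T\pi_t$ for a deterministic $K_T=o(T)$.

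Let $w_t=\pi_e(A_t\mid C_t)/\pi_t(A_t\mid C_t)$. For predictable $f_t\in L_2(P_e)$,
$$\mathbb E[w_tf_t(Z_t)\mid\mathcal F_{t-1}]=P_ef_t,\qquad \mathbb E[w_t^2f_t(Z_t)^2\mid\mathcal F_{t-1}]\le K_T\|f_t\|^2.\tag{1}$$

Given a loss $\ell_\theta$ and predictable weight functions $\omega_t(c,a)$, the reweighted risk is
$$\frac1T\sum_{t=1}^T\mathbb E[\omega_t(X_t)\ell_\theta(Z_t)\mid\mathcal F_{t-1}]=P_e[\lambda_T\ell_\theta],\qquad \lambda_t:=\frac1t\sum_{s=1}^t\frac{\omega_s\pi_s}{\pi_e}.$$
For a functional $m_\theta$, the target is $\Psi(\lambda_T)$, where
$$\theta_\lambda:=\arg\min_{\theta\in\Theta}P_e[\lambda\ell_\theta],\qquad\Psi(\lambda):=P_e\,m_{\theta_\lambda}.\tag{2}$$
Inverse propensity weights give $\lambda_T=1$, the case of Leiner et al. (2026). Equal weights give the projection under the realized average policy.

More generally, a *moving target* is $\Psi(\lambda_T)$, where $\lambda_1,\dots,\lambda_T$ is any observed predictable sequence in a metric space $(\Lambda,\varrho)$. We require each $\Psi(\lambda)$ to have a Neyman orthogonal score.

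**Assumption 2 (Orthogonal scores).** There are nuisances $\zeta_\lambda$ in a subset $\mathcal N$ of a normed space, and known functions $F(\lambda,\zeta)$ of $z$ with a common envelope in $L_2(P_e)$, such that on $\Lambda\times\mathcal N$:

(a) $|P_eF(\lambda,\zeta)-\Psi(\lambda)|\lesssim\|\zeta-\zeta_\lambda\|^2$;

(b) $\|F(\lambda,\zeta)-F(\tilde\lambda,\tilde\zeta)\|\lesssim\varrho(\lambda,\tilde\lambda)+\|\zeta-\tilde\zeta\|$;

(c) $\|\zeta_\lambda-\zeta_{\tilde\lambda}\|\lesssim\varrho(\lambda,\tilde\lambda)$.

Condition (a) is the second-order remainder bound of automatic debiased machine learning (van der Laan et al., 2026; Leiner et al., 2026, Theorem 1). Conditions (b) and (c) ask that nearby targets have nearby scores. We verify all three for (2) in Section 3.2.

**Assumption 3 (Motion).** There are $B_T=O_p(1)$ and a nondecreasing $\delta:[0,1]\to[0,1]$ such that
$$\varrho(\lambda_T,\lambda_{T-j})\le B_T\,\delta(j/T)\quad(1\le j<T),\qquad I(\delta):=\int_0^1\frac{\delta(u)^2}{u^2}\,du<\infty .$$

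This allows the target to move by a constant amount between rounds $T/2$ and $T$, for every $T$.

## 3 Main Results

Consider first a linear target $P_ef_T$, where $f_1,\dots,f_T$ is a predictable path. The increment $f_s-f_{s-1}$ is known before round $s$, so it can be averaged over rounds $s,\dots,T$. Round $t$ then evaluates the function
$$u_t[f]:=\sum_{s=1}^t\frac{f_s-f_{s-1}}{T-s+1}.\tag{3}$$
These are the weights of the cram method of Jia et al. (2024). Their total size has a closed form.

**Theorem 1 (Energy identity).** For every path in $L_2(P_e)$, we have $\sum_tu_t[f]=f_T$ and
$$\sum_{t=1}^T\|u_t[f]\|^2=\mathcal E(f):=\sum_{j=1}^\infty\frac{\|f_T-f_{T-j}\|^2}{j(j+1)}=\frac{\|f_T\|^2}{T}+\sum_{j=1}^{T-1}\frac{\|f_T-f_{T-j}\|^2}{j(j+1)}.$$
If the path is predictable, $\mathbb E\,\mathcal E(f)<\infty$ and Assumption 1 holds, then $\sum_tw_tu_t[f](Z_t)-P_ef_T$ has mean zero and second moment at most $K_T\,\mathbb E\,\mathcal E(f)$.

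The term $\|f_T\|^2/T$ is the cost of a fixed target. The remaining sum involves only distances to the endpoint of the path. It can be small even when the path oscillates and its total length is large.

### 3.1 One-step estimator and confidence intervals

Let $\hat\zeta_t\in\mathcal N$ and $\hat\psi_t$ be predictable preliminary estimates of $\zeta_{\lambda_t}$ and $\Psi(\lambda_t)$, with error
$$\varepsilon_t:=\|\hat\zeta_t-\zeta_{\lambda_t}\|+|\hat\psi_t-\Psi(\lambda_t)|.$$
We stop refitting at $T_0=T-\lceil\sqrt T\rceil$, while the index $\lambda_t$ continues to move. Define
$$\hat\varphi_t:=F(\lambda_t,\hat\zeta_{t\wedge T_0})-\hat\psi_{t\wedge T_0},\qquad \hat\Psi_T:=\hat\psi_{T_0}+\sum_{t=1}^Tw_t\,u_t[\hat\varphi](Z_t).\tag{4}$$
The true influence functions are $\varphi_t:=F(\lambda_t,\zeta_{\lambda_t})-\Psi(\lambda_t)$. The scaled error and its estimated variance are
$$W_T:=\sqrt{T/K_T}\,\{\hat\Psi_T-\Psi(\lambda_T)\},\qquad \hat V_T:=\frac T{K_T}\sum_{t=1}^Tw_t^2\,u_t[\hat\varphi](Z_t)^2 .$$

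**Theorem 2 (Inference for moving targets).** Suppose Assumptions 1–3 hold and
$$\varepsilon_{T_0}=o_p(T^{-1/4}),\qquad T\sum_{t<T_0}\frac{\varepsilon_t^2}{(T-t)^2}=o_p(1).\tag{5}$$
Then $W_T$ and $\hat V_T$ are $O_p(1)$, and
$$\hat\Psi_T-\Psi(\lambda_T)=\sum_{t=1}^Tw_t\,u_t[\varphi](Z_t)+o_p\big(\sqrt{K_T/T}\big),$$
where the summands are martingale differences. Moreover:

(i) For any fixed $v_0>0$ and $q\in(0,1)$,
$$\limsup_T\ \Pr\Big\{W_T^2>(\hat V_T+v_0)\log\frac{\hat V_T+v_0}{v_0q^2}\Big\}\le q .$$

(ii) If $\hat V_T\le v+o_p(1)$ for a constant $v>0$, and $\xi$ is an independent standard normal variable, then
$$\{W_T+(v-\hat V_T)_+^{1/2}\xi\}/\sqrt v\xrightarrow{d}N(0,1).$$

(iii) Suppose $\hat V_T=\kappa_T+o_p(1)$, where $\kappa_T>0$ is $\mathcal F_{n_T}$-measurable for a deterministic $n_T=o(T)$, and $1/\kappa_T=O_p(1)$. Then $W_T/\hat V_T^{1/2}\xrightarrow{d}N(0,1)$.

Each part gives an interval of width $O_p(\sqrt{K_T/T})$. The first is conservative and needs no further condition. The second is randomized and asymptotically exact, and needs only an upper bound on the variance. The third is the usual self-normalized interval. It applies, for instance, when $\hat V_T$ has a positive random limit along a single run, as in the intermediate regime of Leiner et al. (2026).

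Condition (5) holds if $\mathbb E\varepsilon_t^2\le a_t$ for a fixed sequence $a_t=o(t^{-1/2})$, as one sees by splitting the sum at $T/2$. Successive fits need not be related to one another. Only the last fit contributes bias, which is why no burn-in is needed.

### 3.2 Arbitrary time-varying loss reweighting

For the target (2), the index $\lambda_t$ is a running average. Assumption 3 is then automatic for bounded weights, however erratic they are. Assumption 2 follows from standard conditions on the loss.

**Assumption 4 (Regularity of the loss).** The model $\Theta$ is a closed linear subspace of $L_2(P_e)$, of any dimension, consisting of functions of $x$. The loss is $\ell_\theta(z)=\ell(\theta(x),y)$. The set $\Lambda$ is a convex set of functions of $x$ with values in $[1/M,M]$, and $\varrho$ is the $L_2(P_e)$ distance. In addition:

(a) $\ell(\cdot,y)$ is convex, with a bounded Lipschitz second derivative. On $[-M,M]$, $\ell'$ is bounded and $\ell''$ is bounded away from zero. These bounds are uniform in $y$.

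(b) $m_\theta$ is linear in $\theta$, with $\|m_\theta\|\lesssim\|\theta\|$ and $\|m_\theta\|_\infty\lesssim\|\theta\|_\infty$.

(c) For each $\lambda\in\Lambda$, the minimizer $\theta_\lambda$ exists and is bounded by $M$. So is the Riesz representer $\alpha_\lambda\in\Theta$, defined by $P_e[\lambda\ell''(\theta_\lambda)\alpha_\lambda h]=P_em_h$ for all $h\in\Theta$.

Let $\mathcal N$ be the set of pairs $\zeta=(\theta,\alpha)\in\Theta^2$ bounded by $M$, and let $F(\lambda,\zeta)=m_\theta-\lambda\alpha\,\ell'(\theta)$.

**Theorem 3 (Arbitrary reweighting).** Suppose Assumptions 1 and 4 hold. For every algorithm and all predictable weights with $\omega_t\pi_t/\pi_e\in\Lambda$, Assumptions 2 and 3 hold with $\delta(u)=u$ and $B_T=M$. Hence, under (5), Theorem 2 applies to the target (2). The hypothesis of part (ii) holds for a constant $v$ that depends on neither the algorithm nor the weights.

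The nuisances in (5) move with $\lambda_t$. For generalized linear losses, it suffices to estimate two functions that do not move.

**Proposition 1 (Fitting the nuisances).** Under Assumption 4, let $\ell(\theta,y)=G(\theta)-y\theta$, and suppose $m_\theta$ depends only on $x$. Let $\hat\mu$ be a bounded estimate of $\mu(x)=\mathbb E[Y\mid X=x]$. Let $\hat P_C$ have density $\hat g$ with respect to $P_C$, and put $\hat P=\hat P_C\otimes\pi_e$. Suppose $(\hat\theta,\hat\alpha)\in\mathcal N$ solves
$$\hat P[\lambda\{G'(\hat\theta)-\hat\mu\}h]=0,\qquad \hat P[\lambda G''(\hat\theta)\hat\alpha h]=\hat Pm_h\qquad(h\in\Theta).$$
Then, uniformly over $\lambda\in\Lambda$,
$$\|\hat\theta-\theta_\lambda\|+\|\hat\alpha-\alpha_\lambda\|+|\hat Pm_{\hat\theta}-\Psi(\lambda)|\lesssim\|\hat\mu-\mu\|+\|\hat g-1\|.$$

This bound is deterministic, so it holds however $\lambda$ was chosen from the data.

### 3.3 The minimax price of motion

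We now show that the energy in Theorem 1 is the true cost of a moving target. Let actions be uniform on $\{-1,1\}$, so that $\pi_t=\pi_e$. Let contexts lie in $[0,1]$ and let $|Y|\le1$. A learner, possibly randomized, reports predictable functions $b_t:[0,1]\to[-1,1]$. The function $b_t$ represents the policy that plays $a$ with probability $\{1+ab_t(c)\}/2$. The target is the gain of the last policy over uniform play,
$$\Psi_T=P_e[b_T(C)AY].$$

Fix $0\le\delta_1\le\dots\le\delta_{T-1}\le1$, and put $\delta_j=1$ for $j\ge T$. Call an environment and a learner *admissible* if:

- all the $b_t$ lie in a nonrandom linear space of dimension at most $d\in\{1,2,\dots,\infty\}$;
- $\|b_T-b_{T-j}\|\le\delta_j$ for all $j$, almost surely.

Let $\mathcal R_T(d,\delta)$ be the minimax value of $\mathbb E(\hat\Psi-\Psi_T)^2$ over admissible pairs. The estimator may be any function of the log $(Z_t,b_t)_{t\le T}$. As in the rest of the paper, it sees the policies but is not told the algorithm that produced them.

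**Theorem 4 (Minimax risk for a moving target).**

(a) There is a universal $c>0$ such that for all $T$, $d$ and $\delta$, with $k=\max\{1,\lceil T/d\rceil\}$,
$$c\sum_{j\ge k}\frac{\delta_j^2}{j(j+1)}\;\le\;\mathcal R_T(d,\delta)\;\le\;12\sum_{j\ge k}\frac{\delta_j^2}{j(j+1)}.$$

(b) Let $\delta_j=\delta(j/T)$ for $j<T$, where $\delta:[0,1]\to[0,1]$ is nondecreasing. If $d_T\to\infty$ at any rate, then
$$\lim_{T\to\infty}T\,\mathcal R_T(d_T,\delta)=1+I(\delta)\in[1,\infty].$$
When the limit is finite, it is attained by the estimator of Theorem 1 with $f_t=b_t(C)AY$, which uses neither $\delta$ nor $d_T$.

Part (a) has a simple interpretation. Movement during the last $T/d$ rounds should be evaluated in sample, by uniform convergence. Earlier movement should be evaluated on the rounds that follow it. Part (b) says that in the root-$T$ regime, once the dimension grows at all, data collected before a change of target cannot reduce the worst-case cost of that change to first order.

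## 4 Examples

**Example 1 (Unweighted partially linear regression).** Let $A\in\{0,1\}$, let $\pi_e$ be uniform and let $Y$ be bounded. Take squared loss, $\Theta=\{\beta a+g(c)\}$, $m_\theta=\beta$ and $\omega_t=1$. Suppose the propensities lie in a fixed compact subinterval of $(0,1)$, and write $p=T^{-1}\sum_t\pi_t(1\mid\cdot)$. Then
$$\Psi(\lambda_T)=\frac{P_C[p(1-p)\{\mu(\cdot,1)-\mu(\cdot,0)\}]}{P_C[p(1-p)]},\qquad\alpha_{\lambda_T}(c,a)=\frac{a-p(c)}{P_C[p(1-p)]}.$$
Assumption 4 holds, so Theorem 3 gives root-$T$ intervals for this random overlap-weighted effect.

The ordinary one-step estimator can fail here, even with the exact nuisances $\zeta_{\lambda_T}$. Let contexts be uniform on $T^3$ points and let the outcomes be independent fair signs. The target is then zero, and that estimator equals $T^{-1}\sum_t\alpha_{\lambda_T}(X_t)Y_t$. Let the propensity be $1/2$ at a new context, and $1/2+Y_s/4$ at a context first seen in round $s$. With probability tending to one no context repeats, so $p(C_t)=1/2+(1-t/T)Y_t/4$. The estimator converges in probability to $-1/2$.

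**Example 2 (Value of the last learned policy).** Let the action set be finite, let $\pi_e$ be uniform, and let $Y$ and $K_T$ be bounded. Take $\lambda_t$ to be the current policy divided by $\pi_e$, with the $L_2(P_e)$ distance, and take $F(\lambda)=\lambda Y$. Assumption 2 holds with no nuisance.

Suppose the policy is Lipschitz in a parameter whose update at time $t$ has size $O(1/t)$. Then Assumption 3 holds with $\delta(u)=u$ and constant $B_T$ at every horizon, even if the parameter cycles forever. Theorem 1 at horizon $t-1$ supplies a preliminary estimate $\hat\psi_t$ with $\mathbb E\varepsilon_t^2=O(1/t)$. Theorem 2 therefore gives root-$T$ intervals for the value of the last policy.

## 5 Conclusion

An estimand may depend on the data, and fail to converge, without losing root-$T$ inference. What matters is how much it moves near the end of the experiment, and $I(\delta)$ measures this exactly. Reweighted M-estimands with bounded weights always move slowly enough.

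Several questions remain. We assume logged propensities and overlap. The exact constant is proved for the canonical problem of Section 3.3, and we do not claim that (4) has the smallest variance in each particular reweighting problem. When the variance cannot be forecast, our exact interval is randomized and our nonrandomized interval is conservative. Finally, an analyst who knows the learning algorithm might be able to improve on Theorem 4.

## References

Bank, P., H. M. Soner, and M. Voß (2017). Hedging with temporary price impact. *Mathematics and Financial Economics* 11.

Bibaut, A., A. Chambaz, M. Dimakopoulou, N. Kallus, and M. van der Laan (2021). Post-contextual-bandit inference. *NeurIPS* 34.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Annals of Probability* 10.

Brown, A., P. R. Halmos, and A. L. Shields (1965). Cesàro operators. *Acta Scientiarum Mathematicarum* 26.

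Chambaz, A., W. Zheng, and M. van der Laan (2017). Targeted sequential design for targeted learning inference of the optimal treatment rule and its mean reward. *Annals of Statistics* 45.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Guo, Y. and Z. Xu (2025). Statistical inference for misspecified contextual bandits. arXiv:2509.06287.

Hadad, V., D. Hirshberg, R. Zhan, S. Wager, and S. Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hardt, M. and J. Ullman (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.

Helland, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. *Scandinavian Journal of Statistics* 9.

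Hubbard, A., S. Kherad-Pajouh, and M. van der Laan (2016). Statistical inference for data adaptive target parameters. *International Journal of Biostatistics* 12.

Jia, Z., K. Imai, and M. L. Li (2024). Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031.

Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.

Leiner, J., A. Bibaut, N. Kallus, A. Ramdas, and K. Khamaru (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

Li, J. and D. Simchi-Levi (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

Robbins, H. and D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics* 41.

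Shen, Z., H. Zenati, N. Kallus, A. Gretton, K. Khamaru, and A. Bibaut (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

van der Laan, L., A. Bibaut, N. Kallus, and A. Luedtke (2026). Automatic debiased machine learning for smooth functionals of nonparametric M-estimands. arXiv:2501.11868.

Wang, Y.-X., J. Lei, and S. Fienberg (2016). A minimax theory for adaptive data analysis. arXiv:1602.04287.

Whitehouse, J., E. Brunskill, and V. Syrgkanis (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.

Zhang, K., L. Janson, and S. Murphy (2021). Statistical inference with M-estimators on adaptively collected data. *NeurIPS* 34.

## A Relationship to Prior Work

**Reweighted M-estimation.** Zhang et al. (2021) use square-root weights in correctly specified models, where the target does not depend on the weights. Guo and Xu (2025) and Leiner et al. (2026) allow misspecification and use inverse propensity weights. The efficiency bounds of Shen et al. (2026) and Li and Simchi-Levi (2026) concern nonrandom targets. For parametric models, Leiner et al. write the reweighted risk conditionally on the realized contexts. We average over the context, as they do for their main estimand, because finitely many contexts need not identify an infinite-dimensional $\theta$.

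**Data-dependent targets.** Hubbard et al. (2016) define such targets through sample splitting. Whitehouse et al. (2026) use a regret condition to cover the optimal value in a policy class. The closest work is Jia et al. (2024), to whom the weights (3) are due. They prove a central limit theorem for policy values when successive policies differ by $O(t^{-1-\kappa})$ in $L_1$, for some $\kappa>0$. That condition forces convergence, and it implies Assumption 3 with $\delta(u)=u^{(1+\kappa)/2}$. We add the energy formula, the treatment of nonconvergent and nonlinear targets with estimated nuisances, and the matching lower bounds.

**Techniques.** The identity in Theorem 1 is a discrete relative of the fact that the identity minus the Hardy averaging operator is an isometry (Brown et al., 1965). A condition analogous to $I(\delta)<\infty$ determines which random terminal positions can be reached at finite quadratic trading cost (Bank et al., 2017). Lower bounds in adaptive data analysis also use an analyst who knows the population (Hardt and Ullman, 2014; Wang et al., 2016). Our integration by parts follows the proof of the van Trees inequality (Gill and Levit, 1995). In Theorem 2, part (i) uses the normal mixture boundary of Robbins and Siegmund (1970). Part (ii) uses the classical device of padding a martingale to a fixed variance (see Bolthausen, 1982).

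## B Deferred Proofs

### B.1 Proof of Theorem 1

Put $D_s=f_s-f_{s-1}$ and $r_s=T-s+1$. The term $D_s/r_s$ appears in exactly $r_s$ of the functions $u_t[f]$, so these functions sum to $f_T$. The indices $s$ and $s'$ appear together in $\min(r_s,r_{s'})$ of them. Hence
$$\sum_t\|u_t[f]\|^2=\sum_{s,s'}\frac{\langle D_s,D_{s'}\rangle}{\max(r_s,r_{s'})}=\sum_{j\ge1}\frac1{j(j+1)}\Big\|\sum_{s:\,r_s\le j}D_s\Big\|^2=\mathcal E(f),$$
where we used $1/r=\sum_{j\ge r}1/\{j(j+1)\}$.

The estimation error equals $\sum_t\{w_tu_t[f](Z_t)-P_eu_t[f]\}$. By (1), its terms are martingale differences with conditional variances at most $K_T\|u_t[f]\|^2$. ∎

The same expansion of $1/r_s$ gives a formula that we use below:
$$u_t[f]=\sum_{j\ge r_t}\frac{f_t-f_{T-j}}{j(j+1)}.\tag{6}$$

### B.2 Proof of Theorem 2

We may assume $B_T\ge1$. Assumption 2(a) gives $P_e\varphi_t=0$. Assumptions 2 and 3 give
$$\|\varphi_T-\varphi_{T-j}\|\lesssim B_T\,\delta(j/T)\qquad(j<T),\tag{7}$$
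and the $\varphi_t$ have a common envelope $H\in L_2(P_e)$. Since $\delta$ is nondecreasing, for $p\in\{1,2\}$ and $1\le j<T$,
$$\frac{\delta(j/T)^p}{j(j+1)}\le\frac1T\int_{j/T}^{(j+1)/T}\frac{\delta(y)^p}{y^2}\,dy.\tag{8}$$
Also $\delta(u)^2/(2u)\le\int_u^{2u}\delta(y)^2y^{-2}dy$, so $\delta(u)^2=o(u)$ as $u\to0$. With $k=T-T_0=\lceil\sqrt T\rceil$, condition (5) therefore gives
$$\gamma_T:=\varepsilon_{T_0}+B_T\,\delta(k/T)=o_p(T^{-1/4}).$$

**Decomposition.** Let $e_t=\hat\varphi_t-\varphi_t$. Since $\sum_tP_eu_t[e]=P_ee_T=P_e\hat\varphi_T$,
$$\hat\Psi_T-\Psi(\lambda_T)=\sum_tw_tu_t[\varphi](Z_t)+\sum_t\{w_tu_t[e](Z_t)-P_eu_t[e]\}+\{P_eF(\lambda_T,\hat\zeta_{T_0})-\Psi(\lambda_T)\}.$$
By Assumption 2(a) and (c), the last term is $O(\gamma_T^2)=o_p(T^{-1/2})$.

**Showing $\mathcal E(e)=o_p(1/T)$.** For $j\le k$ the fits are frozen, so Assumption 2(b) and (7) give $\|e_T-e_{T-j}\|\lesssim B_T\delta(j/T)$. For $t\le T_0$ we have $\|e_t\|\lesssim\varepsilon_t$. In particular $\|e_T\|\lesssim\gamma_T$. Splitting the energy at $j=k$ and using (8),
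$$T\mathcal E(e)\lesssim B_T^2\int_0^{(k+1)/T}\frac{\delta(y)^2}{y^2}\,dy+\frac{T\gamma_T^2}{k}+T\sum_{t<T_0}\frac{\varepsilon_t^2}{(T-t)^2}=o_p(1).$$
By (1) and Theorem 1, $\sum_t\mathbb E[w_t^2u_t[e](Z_t)^2\mid\mathcal F_{t-1}]=o_p(K_T/T)$. Fact 1 now shows that the middle term of the decomposition is $o_p(\sqrt{K_T/T})$, which proves the expansion. It also shows that
$$\sum_tw_t^2u_t[e](Z_t)^2=o_p(K_T/T).\tag{9}$$

**The Lindeberg condition.** Put
$$Q_t=\sqrt{T/K_T}\,w_tu_t[\varphi](Z_t),\qquad V_T=\sum_t\mathbb E[Q_t^2\mid\mathcal F_{t-1}].$$
By (1), Theorem 1, (7) and (8),
$$V_T\le T\mathcal E(\varphi)\lesssim1+B_T^2I(\delta)=O_p(1).\tag{10}$$
Let $h(x)=\int_x^1\delta(y)y^{-2}dy$. Hardy's inequality gives $\int_0^1h^2\le4I(\delta)$. From (6)–(8),
$$|u_t[\varphi]|\le 2H/r_t,\qquad \|u_t[\varphi]\|\lesssim B_T\{1+h(r_t/T)\}/T.\tag{11}$$

Fix $\eta\in(0,1)$. Since $h$ is nonincreasing, the rounds with $r_t\le\eta T$ contribute at most a constant times $B_T^2\int_0^\eta(1+h)^2$ to $V_T$. In the other rounds, $|Q_t|\le2H(Z_t)\sqrt{K_T/T}/\eta$. So for any $\epsilon>0$,
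$$\sum_{t:\,r_t>\eta T}\mathbb E[Q_t^2\mathbf 1\{|Q_t|>\epsilon\}\mid\mathcal F_{t-1}]\le\frac4{\eta^2}P_e\Big[H^2\mathbf 1\Big\{H>\frac{\epsilon\eta}2\sqrt{T/K_T}\Big\}\Big]\to0.$$
Letting $\eta\downarrow0$ proves the conditional Lindeberg condition. Fact 2(a), (9) and the Cauchy–Schwarz inequality then give
$$W_T=\sum_tQ_t+o_p(1),\qquad\hat V_T=V_T+o_p(1).$$
Both quantities are $O_p(1)$ by (10) and Fact 1.

**Part (i).** Let $c(v)^2=(v+v_0)\log\{(v+v_0)/(v_0q^2)\}$. For a Brownian motion $\mathbb B$, the process
$$\sqrt{v_0/(v+v_0)}\,\exp\big[\mathbb B(v)^2/\{2(v+v_0)\}\big]$$
is a nonnegative martingale started at one. By Ville's inequality, $\Pr\{|\mathbb B(v)|\ge c(v)\text{ for some }v\}\le q$.

Let $\mathbb B_T$ be the process in Fact 2(c), so that $\sum_tQ_t=\mathbb B_T(V_T)$. If $V_T\le L$ and $|W_T|>c(\hat V_T)$, then $\sup_{v\le L}\{|\mathbb B_T(v)|-c(v)\}\ge-o_p(1)$. By the continuous mapping and portmanteau theorems, the probability of this event has limit superior at most $q$. Now let $L\to\infty$ and use (10).

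**Part (ii).** Write $\xi=T^{-1/2}\sum_{i\le T}\xi_i$ with independent standard normal $\xi_i$. After round $T$, append the martingale differences $\{(v-V_T)_+/T\}^{1/2}\xi_i$. The extended array satisfies the Lindeberg condition, and its conditional variance is $\max(v,V_T)\to_pv$. Apply Fact 2(b), and replace $V_T$ by $\hat V_T$.

**Part (iii).** We may replace $\kappa_T$ by $\max(\kappa_T,1/T)$. By the first bound in (11), the first $n_T$ rounds contribute $O(n_T/T)$ to $V_T$, so their sum is $o_p(1)$. The variables $Q_t/\sqrt{\kappa_T}$, $t>n_T$, are martingale differences. They satisfy the Lindeberg condition, and their total conditional variance tends to one in probability. Fact 2(b) and Slutsky's theorem complete the proof. ∎

### B.3 Proof of Theorem 3

**Motion.** By convexity, $\lambda_t\in\Lambda$. Let $\lambda^\circ\in\Lambda$ be the average of $\omega_s\pi_s/\pi_e$ over the last $j$ rounds. Then $\lambda_T-\lambda_{T-j}=(j/T)(\lambda^\circ-\lambda_{T-j})$, which has norm at most $Mj/T$.

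**Conditions 2(a) and 2(b).** The first-order condition is $P_e[\lambda\ell'(\theta_\lambda)h]=0$ for all $h\in\Theta$. Apply it in the direction $\alpha$, and put $h=\theta-\theta_\lambda$. Then
$$P_eF(\lambda,\zeta)-\Psi(\lambda)=P_em_h-P_e[\lambda\alpha\{\ell'(\theta)-\ell'(\theta_\lambda)\}]=P_e[\lambda\ell''(\theta_\lambda)(\alpha_\lambda-\alpha)h]+O(\|h\|^2).$$
The second equality uses the definition of $\alpha_\lambda$, the Lipschitz property of $\ell''$ and the boundedness of $\lambda\alpha$. Cauchy–Schwarz gives (a). The envelope and (b) follow from Assumption 4(b), because $\lambda$, $\alpha$ and $\ell'(\theta)$ are bounded and $\ell'$ is Lipschitz.

**Condition 2(c).** With $h=\theta_\lambda-\theta_{\tilde\lambda}$, the two first-order conditions give
$$\|h\|^2\lesssim P_e[\lambda\{\ell'(\theta_\lambda)-\ell'(\theta_{\tilde\lambda})\}h]=P_e[(\tilde\lambda-\lambda)\ell'(\theta_{\tilde\lambda})h]\lesssim\|\lambda-\tilde\lambda\|\,\|h\|.$$
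With $h=\alpha_\lambda-\alpha_{\tilde\lambda}$, the two Riesz equations and the previous bound give
$$\|h\|^2\lesssim P_e[\lambda\ell''(\theta_\lambda)h^2]=P_e[\{\tilde\lambda\ell''(\theta_{\tilde\lambda})-\lambda\ell''(\theta_\lambda)\}\alpha_{\tilde\lambda}h]\lesssim\|\lambda-\tilde\lambda\|\,\|h\|.$$
Finally, (10) with $B_T=M$ supplies the constant $v$. ∎

### B.4 Proof of Proposition 1

With $h=\hat\theta-\theta_\lambda$, the true and estimated first-order conditions give
$$\|h\|^2\lesssim P_e[\lambda\{G'(\hat\theta)-\mu\}h]=P_e[\lambda(\hat\mu-\mu)h]+P_e[(1-\hat g)\lambda\{G'(\hat\theta)-\hat\mu\}h].$$
With $h=\hat\alpha-\alpha_\lambda$, the two Riesz equations give
$$\|h\|^2\lesssim P_e[\lambda G''(\theta_\lambda)h^2]=P_e[\lambda\{G''(\theta_\lambda)-\hat gG''(\hat\theta)\}\hat\alpha h]+P_e[(\hat g-1)m_h].$$
Lastly, $\hat Pm_{\hat\theta}-\Psi(\lambda)=P_e[(\hat g-1)m_{\hat\theta}]+P_em_{\hat\theta-\theta_\lambda}$. Apply Cauchy–Schwarz to these three relations in turn. ∎

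### B.5 Proof of Theorem 4

Write $v=\sum_{j\ge k}\delta_j^2/\{j(j+1)\}$. Monotonicity gives $\delta_k^2/k\le v$.

**Upper bounds.** Theorem 1 with $K_T=1$ gives $\mathcal R_T\le\sum_{j\ge1}\delta_j^2/\{j(j+1)\}$ for every $d$. This proves the upper bound in (a) when $d\ge T$. In the setting of (b), it combines with (8) to give $T\mathcal R_T\le1+I(\delta)$.

Now let $d<T$. Estimate $P_e[b_{T-k}AY]$ by applying Theorem 1 to the stopped path $b_{t\wedge(T-k)}AY$. This path is constant over its last $k$ steps, and $\|b_{T-k}-b_{T-j}\|\le2\delta_j$ for $j>k$. Its energy is therefore at most $4v$.

Estimate $P_e[(b_T-b_{T-k})AY]$ by its sample average over all $T$ rounds. Expand $b_T-b_{T-k}$ in a nonrandom orthonormal basis $\phi_1,\phi_2,\dots$ with at most $d$ elements. By Cauchy–Schwarz, the mean squared error is at most
$$\delta_k^2\sum_i\mathrm{Var}\{\phi_i(C)AY\}/T\le\delta_k^2\,d/T\le2\delta_k^2/k\le2v.$$
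The sum of the two estimators has risk at most $(2+\sqrt2)^2v\le12v$.

**Lower bound in (a).** The risk is nondecreasing in $d$, so we may assume $d\le T$. Let $L$ be the largest integer with $2^{L+1}-1\le d$. For $0\le l\le L$, put
$$d_l=2^l,\qquad n_l=\lceil T2^{-l}\rceil,\qquad a_l=\delta_{n_l}^2-\delta_{n_{l+1}}^2,$$
with $\delta_{n_{L+1}}:=0$. Then $\sum_la_l=1$. Choose probabilities $p_l\ge a_l/2+2^{l-L-2}$ that sum to one, and choose $\beta_l\in[0,1]$ with $\beta_l^2p_l=a_l/2$. The hypotheses of Lemma 1 hold, and $N_l\ge1/4$ for every $l$. Taking $\tau=1/2$ shows that $\mathcal R_T$ is at least a universal constant times
$$\sum_l\frac{a_l}{n_l}=\sum_{i\ge1}\frac{\underline\delta_i^2}{i(i+1)},\qquad\underline\delta_i^2:=\sum_{l:\,n_l\le i}a_l .$$

Since $2^L>d/4$, we have $n_L\le4k$. Also $n_l\le2n_{l+1}$ and $n_0=T$. Every interval $[j,4j]$ with $k\le j\le T$ therefore contains some $n_l$. It follows that $\underline\delta_{4j}\ge\delta_j$ for all $j\ge k$. Grouping the terms with $4j\le i<4j+4$ shows that the last sum is at least $v/4$.

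**Lower bound in (b).** Fix a grid $1=x_0>x_1>\dots>x_L>0$. Put
$$a_0=1-\delta(x_1)^2,\qquad a_l=\delta(x_l)^2-\delta(x_{l+1})^2\quad(0<l<L),\qquad a_L=\delta(x_L)^2.$$
Discard the indices with $a_l=0$. Apply Lemma 1 with $p_l=a_l$, $\beta_l=1$, $n_l=\lceil x_lT\rceil$ and $d_l=\lfloor\min(d_T,T)/(L+1)\rfloor$. Every $N_l$ tends to infinity. Letting $T\to\infty$ and then $\tau\downarrow0$ gives
$$\liminf_TT\mathcal R_T\ge\sum_l\frac{a_l}{x_l}=1+\int_0^1\frac{\underline\delta(u)^2}{u^2}\,du.$$
Here $\underline\delta(u)$ is the value of $\delta$ at the largest grid point not exceeding $u$, and is zero below $x_L$. Along dyadic refinements of the grid, $\underline\delta$ increases to $\delta$ almost everywhere. Monotone convergence completes the proof. ∎

## C Auxiliary Lemmas

**Lemma 1 (Lower bound by blocks).** Take finitely many probabilities $p_l>0$ summing to one, amplitudes $\beta_l\in[0,1]$, and integers $1\le n_l\le T$ and $d_l\ge1$. Suppose that $\sum_ld_l\le d$, and that $\sum_{l:\,n_l\le j}\beta_l^2p_l\le\delta_j^2$ for all $j$. Then for every $\tau\in(0,1)$,
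$$\mathcal R_T(d,\delta)\ge\sum_l\frac{\beta_l^2p_l}{n_l}\cdot\frac{(1-\tau)^3}{1+40/(\tau^2N_l)},\qquad N_l:=n_l\min\{p_l,\ d_l/T\}.$$

*Proof.* We bound the Bayes risk under a prior on admissible pairs. The learner will correlate its policy with the part of the truth that past data leave unexplained. The strength of this correlation can then be learned only from later rounds.

**The prior.** Block $l$ consists of $d_l$ context points, each of probability $p_l/d_l$. Each point $i$ receives an independent fair sign $\sigma_i$. At a point $i$ of block $l$, let $AY\in\{-1,1\}$ be independent of $A$ with mean $\gamma_l\sigma_i$, where
$$\gamma_l^2=\tau\min\{1,\ d_l/(Tp_l)\}.$$
Each block also receives an independent parameter $\vartheta_l$ with density $\nu(\vartheta)\propto\cos^2(\pi\vartheta/\sqrt\tau)$ on $|\vartheta|\le\sqrt\tau/2$. This density has Fisher information $4\pi^2/\tau\le40/\tau$.

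For a point $i$ of block $l$, let $\eta_i$ be the posterior mean of $\sigma_i$ given $Z_1,\dots,Z_{T-n_l}$. After round $T-n_l$, the learner draws conditionally independent signs $S_i$ with means $\vartheta_l(\sigma_i-\eta_i)$. It sets $b_t(i)=\beta_lS_i\mathbf 1\{t>T-n_l\}$, and sets $b_t=0$ away from the context points. For each fixed $(\sigma,\vartheta)$ this is an admissible pair. The target is
$$\Psi_T=\sum_l\Psi^l,\qquad\Psi^l=\frac{\beta_lp_l\gamma_l}{d_l}\sum_{i\in\text{block }l}S_i\sigma_i .$$

**The posterior.** The log is a function of $O=(Z,S)$, where $Z=(Z_1,\dots,Z_T)$. Let $\bar\eta_i=\mathbb E[\sigma_i\mid Z]$ and $\Delta_i=\bar\eta_i-\eta_i$. When $\vartheta=0$, the signs $S$ are independent of $(\sigma,Z)$, and given $Z$ the $\sigma_i$ are independent. For general $\vartheta$, the law of $(\sigma,O)$ has density
$$\prod_l\prod_{i\in\text{block }l}\{1+\vartheta_lS_i(\sigma_i-\eta_i)\}$$
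relative to that case. The posterior of $(\sigma,\vartheta)$ therefore factorizes over blocks, and the Bayes risk is at least $\sum_l\mathbb E\,\mathrm{Var}(\Psi^l\mid O)$.

Fix a block and drop the subscript $l$. Integrating out $\sigma$ yields three facts.

1. The posterior density of $\vartheta$ is proportional to $\nu(\vartheta)\prod_i(1+\vartheta S_i\Delta_i)$.
2. Given $(Z,\vartheta)$, the signs $S_i$ are independent with means $\vartheta\Delta_i$.
3. $\mathbb E[\sigma_i\mid O,\vartheta]=\{\bar\eta_i+\vartheta S_i(1-\eta_i\bar\eta_i)\}/(1+\vartheta S_i\Delta_i)$.

Let $g(\vartheta)=\mathbb E[\Psi^l\mid O,\vartheta]$, and let $U$ be the derivative of the log posterior density of $\vartheta$. By the third and first facts,
$$g'(\vartheta)=\frac{\beta p\gamma}{d}\sum_i\frac{1-\bar\eta_i^2}{(1+\vartheta S_i\Delta_i)^2},\qquad U=\frac{\nu'(\vartheta)}{\nu(\vartheta)}+\sum_i\frac{S_i\Delta_i}{1+\vartheta S_i\Delta_i}.$$
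The density $\nu$ vanishes at its endpoints. Integration by parts thus gives $\mathbb E[U\mid O]=0$ and $\mathbb E[\Psi^lU\mid O]=-\mathbb E[g'(\vartheta)\mid O]$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{Var}(\Psi^l\mid O)\ge\{\mathbb Eg'(\vartheta)\}^2/\,\mathbb EU^2.\tag{12}$$

By the second fact, given $(Z,\vartheta)$ the terms of the sum in $U$ are independent and centered. Since $|\Delta_i|\le2$, the same fact gives
$$\mathbb E[(1+\vartheta S_i\Delta_i)^{-2}\mid Z,\vartheta]=\frac1{1-\vartheta^2\Delta_i^2}\in\Big[1,\frac1{1-\tau}\Big].$$
Consequently,
$$\mathbb Eg'(\vartheta)\ge\frac{\beta p\gamma}d\sum_i(1-\mathbb E\bar\eta_i^2),\qquad\mathbb EU^2\le\frac{40}\tau+\frac{\sum_i\mathbb E\Delta_i^2}{1-\tau}.\tag{13}$$

**Bounding the posterior means.** The sequence $\mathbb E[\sigma_i\mid Z_1,\dots,Z_t]$ is a martingale started at zero. It changes only when $C_t=i$, which has probability $p/d$. In that case it moves from $\eta$ to $(\eta+\gamma AY)/(1+\gamma\eta AY)$. This step has conditional variance
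$$\frac{\gamma^2(1-\eta^2)^2}{1-\gamma^2\eta^2}\le\gamma^2.$$
Therefore $\mathbb E\bar\eta_i^2\le\gamma^2Tp/d\le\tau$ and $\sum_i\mathbb E\Delta_i^2\le\gamma^2np=\tau N$. Substituting into (12) and (13),
$$\mathbb E\,\mathrm{Var}(\Psi^l\mid O)\ge\frac{\beta^2p}{n}\cdot\frac{\tau N(1-\tau)^2}{40/\tau+\tau N/(1-\tau)}\ge\frac{\beta^2p}n\cdot\frac{(1-\tau)^3}{1+40/(\tau^2N)}.$$
Summing over blocks proves the lemma. ∎

**Fact 1 (Lenglart's inequality).** Let $D_t$ be adapted, and put $V=\sum_t\mathbb E[D_t^2\mid\mathcal F_{t-1}]$. For all $a,b>0$,
$$\Pr\Big(\sum_tD_t^2>a\Big)\le b/a+\Pr(V>b).$$
If the $D_t$ are martingale differences, the same bound holds for $\Pr\{(\sum_tD_t)^2>a\}$.

Both bounds follow from Markov's inequality after stopping just before the predictable sum exceeds $b$.

**Fact 2 (Martingale limit theorems).** Let $(Q_t)_{t\le T}$ be an array of square-integrable martingale differences. Suppose that $V_T=\sum_t\mathbb E[Q_t^2\mid\mathcal F_{t-1}]=O_p(1)$, and that $\sum_t\mathbb E[Q_t^2\mathbf 1\{|Q_t|>\epsilon\}\mid\mathcal F_{t-1}]\to_p0$ for every $\epsilon>0$.

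(a) $\sum_tQ_t^2-V_T\to_p0$ (Hall and Heyde, 1980, Theorem 2.23).

(b) If $V_T\to_pv$ for a constant $v$, then $\sum_tQ_t\xrightarrow{d}N(0,v)$ (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it).

(c) Continue each row after time $T$ with independent $N(0,1/T)$ variables. Let $\mathbb B_T(v)$ be the partial sum up to the last index at which the accumulated conditional variance is at most $v$. Then $\mathbb B_T$ converges weakly to standard Brownian motion in $D[0,\infty)$ (Helland, 1982, Theorem 3.2).
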